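\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\pf}{\emph{\textbf{Proof:}}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{{\huge The Price of the Auxiliary-Matrix Controllability Condition:
Large Inputs or Exponentially Many Updates in the Worst Case}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tracking of uncertain MIMO nonlinear systems is known to be possible when an
unknown positive definite matrix $\alpha$ makes $\alpha g+g^\top\alpha$
definite, where $g$ is the input gain. This note shows that the condition has a
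worst-case cost that no deterministic controller avoids. We consider $m$
channels, bounded disturbances, and bounded gains that may switch arbitrarily
fast. The condition holds with margin $c$, all convex combinations of the gains
have singular values at least $c$, and $\alpha$ has condition number at most
$\kappa$. Inputs of order $\sqrt\kappa/c$ keep the tracking error, initially
zero, below one at a sampling rate independent of $m$. For every
$\beta\in[1/3,1/2)$ we find a margin $c>0$ such that inputs bounded by
$\kappa^\beta$, with $\kappa\ge3$ fixed, require a rate exponential in $m$. This
holds even if $\alpha$ is constant and the control direction is known, and
continuous-time laws need exponential total variation instead. With inputs of
order $1/c$, an exponential rate is sufficient, and so is a dimension-free rate
if the set of gains is known. Finally, gains within distance $c/(2\sqrt\kappa)$
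of the condition can still be handled at a dimension-free rate. For the margin
above and large $\kappa$, distance $\kappa^{-\beta}$ forces an exponential rate
at every amplitude.
\end{abstract}

\section{Introduction}
The plant studied in this note is the uncertain system
\begin{equation}\label{os}
\begin{cases}
\dot x_i=x_{i+1},\quad i=1,\ldots,n-1,\\
\dot x_n=f(\bar x)+g(\bar x,t)u+d(\bar x,t),\\
y=x_1,
\end{cases}
\end{equation}
with $x_i,u,y\in\R^m$ and measured state $\bar x=(x_1,\ldots,x_n)$. The drift
$f$, the disturbance $d$ and the gain $g\in\R^{m\times m}$ are unknown.
Multiplicative actuator faults are counted as part of $g$ and additive ones as
part of $d$, so no bound is placed on how fast $g$ changes. A controllability
condition is a restriction on $g$ under which one controller serves all such
plants.

The classical condition asks that $g+g^\top$ be uniformly definite \cite{Xu}.
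For linear plants, the same requirement underlies the funnel controller of
\cite{BIR}. A known auxiliary matrix was inserted into the condition in
\cite{Lee}. Zhou, Huang and Song \cite{ZHS} then obtained asymptotic tracking,
with or without intermittent faults, from the mere existence of a symmetric
positive definite $\alpha$ for which $\alpha g+g^\top\alpha$ is uniformly
definite. The approach has since been carried over to non-square strict-feedback
systems \cite{ZZSC}.

Since $\alpha$ does not appear in the control law of \cite{ZHS}, the relaxation
seems to cost nothing. However, an analysis based on $\alpha$ naturally asks for
inputs about $\sqrt\kappa$ times larger than the disturbance, where $\kappa$ is
the condition number of $\alpha$. This number can be huge even when all the
gains, and all their averages, are well conditioned. The plant then has ample
control authority, and one may expect a better controller, perhaps one that
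learns, to do without the factor $\sqrt\kappa$. One may also hope to discard
$\alpha$ altogether. We show that either improvement has a cost exponential in
the number of channels.

Exponential lower bounds in the control of unknown systems are known for other
reasons. The regret bound of Chen and Hazan \cite{CH} comes from an unknown
unstable drift, which amplifies the state during a number of steps proportional
to the dimension. The bounds of Tsiamis \emph{et al.} \cite{TZMMP} come from
underactuation. Neither mechanism is present here. Our hard plants have $f=0$,
and for $n=1$ they are fully actuated integrators. What is exponential is the
number of control actions needed before the error stops growing. We know of no
earlier lower bound of this kind under the auxiliary-matrix condition.

The contributions are listed below. They concern deterministic controllers and
the worst case over the normalized class of Section II, whose margin is $c$.
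Throughout, $\beta\in[1/3,1/2)$, and $c_\beta,\gamma_\beta>0$ depend on $\beta$
only.
\begin{enumerate}
\item Let $c\le c_\beta$, $\kappa\ge3$ and $1\le U\le\kappa^\beta$. Any
controller with $\|u\|\le U$ can be forced to change its input about
$\exp(\gamma_\beta m/U^8)$ times while one component of the error grows
unopposed (\emph{Theorem} \ref{th:amp}). The hard plants satisfy the condition
of \cite{ZHS} with constant $\alpha$ and known control direction.
\item Let $c\le c_\beta$ and $\kappa^{-\beta}\le\delta\le c_\beta$. If $g$ is
only within distance $\delta$ of a gain satisfying the condition, the same
happens at every amplitude, with $1/\delta$ in place of $U$ (\emph{Theorem}
\ref{th:rel}).
\item Two simple controllers show that the exponent $1/2$ and the exponential
order in $m$ cannot be increased in these results (\emph{Theorem} \ref{th:up}
and \emph{Corollary} \ref{cor}).
\end{enumerate}

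The proof begins with an adversary adapted from the fixed-point lower bound of
Hirsch, Papadimitriou and Vavasis \cite{HPV} and its Euclidean version by
Rubinstein \cite{Rub}; see also \cite{LS}. The plant is chosen after the run, as
with the resisting oracles of \cite{NY}, and a random rotation is used in the
manner of \cite{JL}. These tools produce responses with no useful structure
beyond Lipschitz continuity and symmetry. The new step (\emph{Lemmas}
\ref{lem:hull}--\ref{lem:real}) is to reproduce exponentially many such
responses, to accuracy $\kappa^{-\beta}$, by linear gains that share one
auxiliary matrix and have a uniformly invertible convex hull.

Section II sets up the problem and Section III gives the two controllers.
Section IV proves the lower bound for limited amplitude. Section V treats the
relaxed condition and applies the results to sampled-data control. Section VI
concludes.

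\section{Preliminaries and Problem Statement}
\subsection{Notation}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and
$\sigma_{\min}$ is the least singular value. For symmetric matrices,
$A\succeq B$ means that $A-B$ is positive semidefinite. A family of square
matrices has \emph{hull margin} $c$ if $\sigma_{\min}(G)\ge c$ for every convex
combination $G$ of its members.

\subsection{Concentration of Measure}
The following standard estimates are used only to prove that certain vectors and
rotations exist.

\begin{lemma}\label{lem:conc}
Let $a,a'$ be unit vectors and let $\tau>0$.
\begin{enumerate}
\item If $v$ is uniform on the unit sphere of $\R^k$, then
$\Pr(|v^\top a|>\tau)\le2\exp(-k\tau^2/2)$.
\item There is an absolute constant $c_0>0$ such that, for $m\ge3$,
$B\in\R^{m\times m}$ and $O$ Haar distributed on $SO(m)$, the inequality
\[
\Big|(Oa)^\top B(Oa')-\frac{\tr B}{m}\,a^\top a'\Big|\le\tau\|B\|
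\]
fails with probability at most $2\exp(-c_0m\tau^2)$.
\end{enumerate}
\end{lemma}

Part 1) is the spherical cap bound \cite[Lemma 2.2]{Ball}. For part 2), recall
that a function on $SO(m)$ that is $1$-Lipschitz in the Frobenius norm deviates
from its mean by more than $\tau$ with probability at most
$2\exp(-c_1m\tau^2)$, where $c_1>0$ is absolute \cite[Ch.~5]{Meckes}. The
function $(Oa)^\top B(Oa')$ is $2\|B\|$-Lipschitz. The mean of $O^\top BO$
commutes with $SO(m)$, so it equals $(\tr B/m)I$.

\subsection{Problem Statement}
Fix a known reference $y^*$ that is continuous and bounded together with its
first $n$ derivatives, and put $e=y-y^*$. The plant starts on the reference,
that is, $e^{(i)}(0)=0$ for $0\le i<n$. The functions $f,g,d$ are continuous in
$\bar x$ and measurable in $t$. Let $0<c\le1$, $\kappa\ge1$ and $\delta\ge0$.
The two assumptions below are required on the tube
\[
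\Omega=\{(\bar x,t):\ \|e^{(i)}\|\le2^i,\ 0\le i<n\}.
\]

\begin{assumption}\label{as1}
$\|g\|\le1$, $\|f+d-y^{*(n)}\|\le1$, and the values of $g$ have hull margin $c$.
\end{assumption}

\begin{assumption}\label{as2}
There are an unknown sign $\varsigma\in\{-1,1\}$, an unknown symmetric $C^1$
matrix $\alpha(x_1,\ldots,x_{n-1},t)$, and a matrix $g_0(\bar x,t)$ with
$\|g-g_0\|\le\delta$, such that
\begin{gather*}
I\preceq\alpha\preceq\kappa I,\qquad
-2\alpha\preceq\dot\alpha\preceq2\alpha,\\
\varsigma(\alpha g_0+g_0^\top\alpha)\succeq2c\,\alpha .
\end{gather*}
Here $\dot\alpha$ is the derivative along (\ref{os}), which does not involve
$u$.
\end{assumption}

The class of these plants is denoted by $\cP_m(c,\kappa,\delta)$. It grows when
$c$ decreases and when $\kappa$ or $\delta$ increases.

\begin{remark}
For $\delta=0$, \emph{Assumption} \ref{as2} is the controllability condition of
\cite{ZHS} with explicit constants. If also $\kappa=1$, it is the classical
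condition. The hull margin is an extra promise to the controller, namely that
fast switching cannot average the gain to a nearly singular matrix. It makes the
lower bounds stronger. The hard plants constructed below satisfy both
assumptions globally.
\end{remark}

\begin{definition}
A \emph{controller} assigns to every continuous record
$\bar x:[0,\infty)\to\R^{mn}$ a right-continuous input $u$, in such a way that
$u(t)$ depends only on the record on $[0,t]$. The input \emph{makes $N$ moves}
on $[0,T]$ if there are times $0\le\tau_0<\cdots<\tau_N\le T$ with
$\|u(\tau_j)-u(\tau_{j-1})\|\ge1/4$ for $j=1,\ldots,N$.
\end{definition}

A controller may know $c,\kappa,\delta$ and may have unlimited memory and
computing power. The definition covers sampled, event-triggered and adaptive
laws, including the Nussbaum design of \cite{ZHS}. An input that makes $N$ moves
has total variation at least $N/4$. If it is piecewise constant, it is updated
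at least $N$ times.

The problem is to determine the amplitude and the number of moves needed to keep
$\|e(t)\|\le1$ for every plant of the class.

\section{Two Benchmark Controllers}
Introduce the filtered error $s=(\frac{d}{dt}+1)^{n-1}e$ and put $W=3^n$. The
filter $F=(\frac d{dt}+1)^{-1}$ has peak gain one, and
$e^{(i)}=(1-F)^iF^{n-1-i}s$ for $i<n$. Hence
$\|e^{(i)}(t)\|\le2^i\sup_{\tau\le t}\|s(\tau)\|$. As long as $\|s\|\le1$, the
state therefore stays in $\Omega$ and
\begin{equation}\label{ds}
\dot s=gu+w,\qquad\|w\|\le1+2\cdot3^{n-1}\le W,
\end{equation}
where $w=f+d-y^{*(n)}+\sum_{i=0}^{n-2}\binom{n-1}{i}e^{(i+1)}$.

Let the sampling periods $h_k=t_{k+1}-t_k$, with $t_0=0$, be nonincreasing and
have infinite sum. Both controllers hold $u$ constant on $[t_k,t_{k+1})$.

\emph{Controller A} is a sampled version of the unit-vector law \cite{Gutman}:
\[
u=-\hat\varsigma V\frac{s(t_k)}{\|s(t_k)\|},\qquad V=\frac{4W\sqrt\kappa}{c},
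\]
with $u=0$ if $s(t_k)=0$. Put $\epsilon_k=4\sqrt\kappa V^2h_k$. The sign
$\hat\varsigma$ starts at $1$. It is reversed once, at the first sample with
$\|s(t_k)\|>\epsilon_0$, if there is one.

\emph{Controller B} is an exhaustive search in the tradition of \cite{Mar}. Put
$V=4W/c$, $M=(5/c)^m$ and $Q=\lceil18M/c\rceil$. List the points of a $c/2$-net
of the unit sphere; by a volume comparison, at most $M$ are needed. Time is
divided into rounds of $Q$ equal periods. At the start of a round, set
$p=s/\|s\|$ (any unit vector if $s=0$) and let $v$ be the first vector of the
list. In each period apply $u=Vv$. Pass cyclically to the next vector if
$p^\top(s(t_{k+1})-s(t_k))>-Wh_k$.

\begin{theorem}\label{th:up}
For every plant in $\cP_m(c,\kappa,\delta)$, the bounds $\|u\|\le V$ and
$\|e\|\le1/2$ hold for all time in each of the following cases.
\begin{enumerate}
\item Controller A is used, $\delta\le c/(2\sqrt\kappa)$, and
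$h_0\le1/(16\kappa V^2)$.
\item Controller B is used and $h_0\le1/(8V^2Q)$.
\item The set of values of $g$ on $\Omega$ is known, Controller B is used with
$Q=1$ and with $v$ computed from that set, and $h_0\le1/(8V^2)$.
\end{enumerate}
If in addition $h_k\to0$, then $e(t)\to0$.
\end{theorem}

\pf All estimates are made before the first time at which $\|s\|=1$. They give
$\|s\|\le1/2$, so there is no such time. By (\ref{ds}), $\|\dot s\|\le2V$.

1) Let $\nu=(s^\top\alpha s)^{1/2}$. Then $\|s\|\le\nu\le\sqrt\kappa\|s\|$ and
$\|\alpha s\|\le\sqrt\kappa\,\nu$, whence
\[
\varsigma s^\top\alpha gs\ge(c-\delta\sqrt\kappa)\nu^2\ge c\nu^2/2 .
\]
Suppose that $t\in[t_k,t_{k+1})$ and $\nu(t)\ge\epsilon_k$. With
$u^0=-\hat\varsigma Vs/\|s\|$ we have $\|u-u^0\|\le4V^2h_k/\|s\|\le1$. In
\[
\nu\dot\nu=s^\top\alpha gu^0+s^\top\alpha\big(g(u-u^0)+w\big)
+\tfrac12s^\top\dot\alpha s,
\]
the first term has sign $-\hat\varsigma\varsigma$ and size at least
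$2W\sqrt\kappa\,\nu$. The others have total size at most
$(W+2)\sqrt\kappa\,\nu$. Thus, almost everywhere,
\begin{equation}\label{nu}
-\hat\varsigma\varsigma\,\dot\nu\ge1\quad\text{whenever }\nu\ge\epsilon_k .
\end{equation}
If $\varsigma=1$, then $\nu\le\epsilon_0$ throughout and no reversal occurs. If
$\varsigma=-1$, then $\|s\|\le\epsilon_0+2Vh_0\le2\epsilon_0$ up to the
reversal, and $\nu\le2\sqrt\kappa\,\epsilon_0\le1/2$ after it.

Now let $h_k\to0$. If the final sign is correct, (\ref{nu}) gives
$\limsup\nu\le\epsilon_k$ for every $k$. If the wrong sign is kept forever, then
$\nu\le\epsilon_k$ on each $[t_k,t_{k+1})$, since otherwise (\ref{nu}) would
make $\nu$ grow until a reversal occurs. In both cases $s\to0$, and hence
$e\to0$.

2) Let $\mathcal H$ be the closed convex hull of the values of $g$ on $\Omega$.
The point $a$ of least norm in $\{G^\top p:G\in\mathcal H\}$ has $\|a\|\ge c$.
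Therefore $v^*=-a/\|a\|$ satisfies $p^\top Gv^*\le-c$ for all $G\in\mathcal H$.
A listed vector within $c/2$ of $v^*$ gives $p^\top\dot s\le-W$ and is never
rejected. So at most $M$ periods of a round end in a rejection. Over a round of
duration $H$, the increment $\Delta s$ satisfies
\begin{equation}\label{round}
p^\top\Delta s\le\frac HQ\big(2VM-W(Q-M)\big)\le-\frac{WH}2 .
\end{equation}
Consequently
\[
\|s+\Delta s\|^2\le\|s\|^2-WH\|s\|+4V^2H^2 .
\]
If $\|s\|\ge8V^2H/W$, this gives $\|s+\Delta s\|\le\|s\|-WH/4$. Otherwise
$\|s+\Delta s\|\le8V^2H/W+2VH\le3V^2H$. Within the round, $s$ moves by at most
$2VH\le V^2H$. Hence $\|s\|\le4V^2Qh_0\le1/2$ at all times. The same two
alternatives give $s\to0$ when the durations decrease to zero with infinite sum.

3) With $v=v^*$, the bound $p^\top\Delta s\le-WH/2$ holds in a single period.
The argument after (\ref{round}) then applies.\QEDB

\begin{remark}
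Case 3) shows that inputs of size $4W/c$ give enough control authority, however
large $\kappa$ is. Without knowledge of the gain set, Controller A pays a factor
$\sqrt\kappa$ in amplitude and Controller B pays an exponential factor in rate.
The next section shows that, in essence, one of these prices must be paid.
\end{remark}

\section{Lower Bound With Limited Amplitude}
\subsection{Responses That Make No Progress}
We first answer each input direction $a_j$ with a unit response $r_j$ orthogonal
to a fixed direction $p$. The lemma is an odd version of the path construction
of \cite{HPV,Rub}. A proof is included because this exact form is needed. Put
$\Lambda_0=2\cdot10^4$.

\begin{lemma}\label{lem:resp}
Let $p\in\R^m$ be a unit vector and let $2\le N\le\exp(10^{-6}m)$. There is a
rule that answers any unit vectors $a_1,\ldots,a_N$ with unit vectors
$r_1,\ldots,r_N\in p^\perp$, where $r_j$ depends only on $a_1,\ldots,a_j$, such
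that
\begin{equation}\label{lip}
\|\lambda r_j+\mu r_k\|\le\Lambda_0\|\lambda a_j+\mu a_k\|
\end{equation}
for all $j,k$ and all $\lambda,\mu\in\R$.
\end{lemma}

\pf \emph{Step 1: a map attached to a path.} Let $J\ge1$, and let
$v_0,\ldots,v_J\in p^\perp$ be unit vectors with $|v_i^\top v_k|\le0.01$ for
$i\ne k$. Let $\psi:\R\to p^\perp$ interpolate $\psi(i)=v_i$ linearly, with
$\psi=v_0$ to the left of $0$ and $\psi=v_J$ to the right of $J$. For
$z\in p^\perp$, let $D(z)$ be the distance from $z$ to this path and put
\[
\phi_i(z)=\max\{v_i^\top z-\tfrac14,\,0\}.
\]
Suppose that $z$ is at distance less than $0.2$ from the edge $[v_k,v_{k+1}]$.
Then $(v_k+v_{k+1})^\top z\ge0.59$, and $v_i^\top z\le0.21$ for all other $i$.
Thus
\begin{equation}\label{edge}
\phi_k+\phi_{k+1}\ge0.09,\qquad\phi_i=0\quad(i\ne k,k+1).
\end{equation}
It follows that $\theta=\sum_ii\phi_i/\sum_i\phi_i$ is defined on $\{D<0.2\}$.
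Near that edge it equals $k+\phi_{k+1}/(\phi_k+\phi_{k+1})$, so it is locally
$12$-Lipschitz.

Let $\chi_1$ equal $1$ on $[0,0.05]$ and $-1$ on $[0.1,\infty)$. Let $\chi_2$
equal $1$ on $[0,0.1]$ and $0$ on $[0.15,\infty)$. Both are affine on the
remaining interval. Define
\[
\Phi_J(z)=v_0+\chi_2(D)\big(\psi(\theta+\chi_1(D))-v_0\big),
\]
with $\Phi_J=v_0$ where $D\ge0.15$. This map is Lipschitz with constant
$20\cdot2+2(12+40)=144$, locally and hence globally. We claim that
\begin{equation}\label{gap}
\phi_J(z)=0\quad\Longrightarrow\quad\|z-\Phi_J(z)\|\ge0.05 .
\end{equation}
There are three cases.
\begin{itemize}
\item If $0.05\le D\le0.1$ or $D\ge0.15$, then $\Phi_J(z)$ lies on the path, so
its distance from $z$ is at least $D$.
\item If $D<0.05$, let $i<J$ be the least index with $\phi_i(z)>0$. Then
$\Phi_J(z)=\psi(\theta+1)$ is a convex combination of vertices with index above
$i$. Hence $v_i^\top(z-\Phi_J(z))\ge0.24$.
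\item If $0.1<D<0.15$, let $i$ be the greatest index with $\phi_i(z)>0$. If
$i=0$, then $\Phi_J(z)=v_0$ lies on the path. Otherwise $\Phi_J(z)$ is a convex
combination of vertices with index below $i$, and again
$v_i^\top(z-\Phi_J(z))\ge0.24$.
\end{itemize}

\emph{Step 2: the rule.} Let $\Pi$ be the orthogonal projection onto $p^\perp$,
and fix a unit vector $v_0\in p^\perp$. Given $a_j$, choose a sign $\sigma_j$
with $\sigma_jp^\top a_j\ge0$ and set $z_j=v_0+4\sigma_j\Pi a_j$, so that
$\|z_j\|\le5$. Then choose a unit vector $v_j\in p^\perp$ with
\[
|v_j^\top v_i|\le0.01\quad(i<j),\qquad|v_j^\top z_i|\le0.05\quad(i\le j).
\]
Such a vector exists by \emph{Lemma} \ref{lem:conc}, because
$4N\exp(-(m-1)/20000)<1$. Let $r_j$ be the unit vector in the direction of
$\sigma_j(z_j-\Phi_j(z_j))$, which is nonzero by (\ref{gap}).

\emph{Step 3: consistency.} We have $\phi_i(z_j)=0$ for all $i\ge j$. By
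(\ref{edge}), $z_j$ is at distance at least $0.2$ from every edge
$[v_k,v_{k+1}]$ with $k\ge j$. Moreover, $\theta(z_j)\le j-1$ whenever it is
defined. The later vertices therefore do not affect the value at $z_j$, that is,
$\Phi_N(z_j)=\Phi_j(z_j)$.

For a unit vector $a$ with $p^\top a\ge0$, put $Y(a)=z-\Phi_N(z)$, where
$z=v_0+4\Pi a$. On the equator $p^\top a=0$ we have $\|z\|\ge3$, so $Y(a)=4a$.
Thus $Y$ extends to an odd continuous map on the sphere. It is $580$-Lipschitz
on each closed hemisphere, and hence Lipschitz with constant $580\pi/2<1000$ on
the sphere. Since $r_j=Y(a_j)/\|Y(a_j)\|$ and $\|Y(a_j)\|\ge0.05$, we obtain
\[
\|r_j\pm r_k\|\le\Lambda_0\|a_j\pm a_k\| .
\]
For unit vectors $a,a'$ and $\lambda,\mu\ge0$,
\[
\|\lambda a\pm\mu a'\|^2=(\lambda-\mu)^2+\lambda\mu\|a\pm a'\|^2 .
\]
Applying this identity to both pairs proves (\ref{lip}).\QEDB

\subsection{Matrices With a Uniformly Invertible Hull}
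The next lemma turns responses into matrices, provided that each response is
almost orthogonal to its input. Its bounds depend on neither the dimension nor
the number of responses.

\begin{lemma}\label{lem:hull}
Let $\Lambda\ge1$. Let finitely many unit vectors $\xi_j$ and vectors $\zeta_j$
satisfy, for all $j,k$ and both signs,
\begin{gather*}
\|\zeta_j\pm\zeta_k\|\le\Lambda\|\xi_j\pm\xi_k\|,\\
\|\zeta_j\|\ge1/\Lambda,\qquad|\zeta_j^\top\xi_j|\le1/(2\Lambda).
\end{gather*}
Then the matrices
\[
A_j=I-\xi_j\xi_j^\top+\zeta_j\xi_j^\top-\xi_j\zeta_j^\top
\]
have hull margin $1/(324\Lambda^4)$. They also satisfy $\|A_j\|\le3\Lambda$,
$A_j+A_j^\top\succeq0$ and $A_j\xi_j=\zeta_j-(\zeta_j^\top\xi_j)\xi_j$.
\end{lemma}

\pf Taking $j=k$ gives $\|\zeta_j\|\le\Lambda$, and the last three statements
follow directly. Let $A=\sum_j\lambda_jA_j$ be a convex combination, let
$\|z\|=1$, and put $\tau=\|Az\|$. We may assume $\tau\le1$. Negating both
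$\xi_j$ and $\zeta_j$ changes neither $A_j$ nor the hypotheses, so we may also
assume $\xi_j^\top z\ge0$. Then $\varrho_j=\|z-\xi_j\|$ satisfies
\[
\varrho_j^2=2(1-\xi_j^\top z)\le2\big(1-(\xi_j^\top z)^2\big)=2z^\top A_jz .
\]
Hence $\sum_j\lambda_j\varrho_j\le\sqrt{2\tau}$, and
$\varrho_k\le\sqrt{2\tau}$ for some $k$. The vector
\[
A_jz-\zeta_k=A_j(z-\xi_j)+(\zeta_j-\zeta_k)-(\zeta_j^\top\xi_j)\xi_j
\]
has norm at most $4\Lambda\varrho_j+\Lambda\varrho_k+1/(2\Lambda)$. Averaging
over $j$ yields
\[
\frac1\Lambda\le\|\zeta_k\|\le\tau+5\Lambda\sqrt{2\tau}+\frac1{2\Lambda}
\le9\Lambda\sqrt\tau+\frac1{2\Lambda}.
\]
Therefore $\tau\ge1/(324\Lambda^4)$.\QEDB

\subsection{Construction of the Auxiliary Matrix}
The responses of \emph{Lemma} \ref{lem:resp} need not be orthogonal to the
inputs, and they may even point against them. This seems incompatible with a
positive definite $\alpha$: if $\alpha$ is randomly oriented, then
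$a^\top\alpha r$ is close to $(\tr\alpha/m)\,a^\top r$. The way out is to split
the form $a^\top\alpha r$ into traceless pieces and one piece of small rank that
carries the whole trace. \emph{Lemma} \ref{lem:hull} will apply to the traceless
pieces, and the disturbance will hide the remaining one.

\begin{lemma}\label{lem:split}
Let $2<b\le3$, $K=33/(b-2)$, $\ell\ge1$ and $m\ge2^{2\ell+1}$. There are a
symmetric matrix $\alpha$, invertible matrices $R,L$, and mutually orthogonal
coordinate projections $P_0,\ldots,P_\ell$ with sum $I_m$, such that
\begin{gather}
\alpha=\sum_{i=0}^{\ell}b^iR^\top P_iL,\qquad
I\preceq\alpha\preceq3b^{\ell-1}I,\label{split}\\
\tr(R^\top P_iL)=0\qquad(0\le i<\ell).\label{trace}
\end{gather}
The norms of $R$, $L$ and their inverses are at most $K$. The fractions
$\pi_i=(\tr P_i)/m$ satisfy $\pi_i\ge2^{-\ell-2}$ for all $i$, and
$\pi_\ell\le2^{1-\ell}$.
\end{lemma}

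\pf Put $m_\ell=\lfloor m/(2^{\ell+1}-2)\rfloor$ and $m_i=2^{\ell-i}m_\ell$.
Split the coordinates as
\[
\R^m=E_*\oplus\bigoplus_{i=1}^\ell(E_i'\oplus E_i''),\qquad
\dim E_i'=\dim E_i''=m_i,
\]
where $\dim E_*<2^{\ell+1}$. Let $P_0$ project onto $E_1'$, let $P_i$ project
onto $E_i''\oplus E_{i+1}'$ for $0<i<\ell$, and let $P_\ell$ project onto
$E_\ell''\oplus E_*$. The bounds on $\pi_i$ follow from
$2^{-\ell-2}m\le m_\ell\le2^{-\ell}m$ and $\dim E_*\le2^{-\ell}m$.

Define
\begin{equation}\label{rec}
q_1=2,\qquad q_{i+1}=2+\frac2b(q_i+2).
\end{equation}
These numbers stay below the fixed point $(2b+4)/(b-2)$, so $3(1+q_i)\le K$. On
$E_i'\oplus E_i''$, let $\alpha$, $R$ and $L$ act by the following matrices,
whose entries stand for multiples of $I_{m_i}$:
\begin{gather*}
\alpha_i=b^{i-1}\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad
R_i=\begin{bmatrix}1&0\\q_i&1\end{bmatrix},\\
L_i=\begin{bmatrix}1&0\\0&1/b\end{bmatrix}R_i^{-\top}
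\begin{bmatrix}2&1\\1&2\end{bmatrix}
=\begin{bmatrix}2-q_i&1-2q_i\\1/b&2/b\end{bmatrix}.
\end{gather*}
On $E_*$, take $\alpha=b^{\ell-1}I$, $R=I$ and $L=I/b$.

The norm bounds follow from $\|R_i^{\pm1}\|\le1+q_i$ and the product formula for
$L_i$. On $E_i'\oplus E_i''$, the matrix $\sum_kb^kP_k$ acts as
$b^{i-1}\mathrm{diag}(1,b)$, which gives (\ref{split}). The diagonal entries of
$L_iR_i^\top$ are $2-q_i$ and $(q_i+2)/b$. Hence
$\tr(R^\top P_0L)=m_1(2-q_1)=0$. For $0<i<\ell$,
\[
\tr(R^\top P_iL)=m_i\frac{q_i+2}{b}+m_{i+1}(2-q_{i+1}),
\]
which vanishes by (\ref{rec}) and $m_i=2m_{i+1}$.\QEDB

We can now realize all the responses inside the class of \cite{ZHS}.

\begin{lemma}\label{lem:real}
For each $\beta\in[1/3,1/2)$ there are constants $c_\beta\in(0,1/4]$,
$\gamma_\beta\in(0,10^{-6}]$ and $Z\ge1$ with the following property. Let
\begin{equation}\label{range}
\kappa\ge3,\quad1\le U\le\kappa^\beta,\quad
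2\le N\le\exp(\gamma_\beta m/U^8),
\end{equation}
and let unit vectors $a_j,r_j\in\R^m$, $1\le j\le N$, satisfy (\ref{lip}). Then
there are a symmetric $\alpha$ with $I\preceq\alpha\preceq\kappa I$, and
matrices $g_1,\ldots,g_N$ with hull margin $2c_\beta$, such that
\begin{gather}
\|g_j\|\le\tfrac12,\qquad
\alpha g_j+g_j^\top\alpha\succeq4c_\beta\,\alpha,\label{good}\\
\|g_ja_j-r_j/Z\|\le1/(4U).\label{fit}
\end{gather}
\end{lemma}

\pf \emph{Step 1: parameters.} Put $b=2^{1/(2\beta)}\in(2,3)$, take $K$ from
\emph{Lemma} \ref{lem:split}, and set
\begin{gather*}
\Lambda=4K^2(\Lambda_0+1),\qquad\eta=\frac1{648K^2\Lambda^4},\\
Z=8K^2\Lambda,\qquad c_\beta=\frac{\eta}{2Z}.
\end{gather*}
Let $\ell\ge1$ be the least integer with $U\le2\cdot2^{\ell/2}$. If $\ell\ge2$,
then
\[
\kappa^\beta\ge U>2\cdot2^{(\ell-1)/2}\ge(3b^{\ell-1})^\beta .
\]
Together with $\kappa\ge3$ and $U\ge1$, this shows that in all cases
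$3b^{\ell-1}\le\kappa$ and $16^\ell\le16U^8$. By (\ref{range}),
\begin{equation}\label{logN}
\ln2\le\ln N\le16\gamma_\beta m/16^\ell .
\end{equation}
In particular $m\ge2^{2\ell+1}$, so \emph{Lemma} \ref{lem:split} applies.

\emph{Step 2: rotation.} For $O\in SO(m)$, replacing $(\alpha,R,L)$ by
$(O^\top\alpha O,RO,LO)$ preserves every conclusion of \emph{Lemma}
\ref{lem:split}. Put
\[
\mathcal V_{jk}=\mathrm{span}\{a_j,a_k,r_j,r_k\},\qquad
\varepsilon=\frac{2^{-3\ell/2}}{64K^4\Lambda}.
\]
We choose $O$ so that, after the replacement,
\begin{equation}\label{jl}
\Big|z^\top Bz'-\frac{\tr B}{m}z^\top z'\Big|\le\varepsilon K^2\|z\|\,\|z'\|
\end{equation}
for all $j,k$, all $z,z'\in\mathcal V_{jk}$, and all $B$ among $R^\top P_iR$,
$L^\top P_iL$ and $R^\top P_iL$, $0\le i\le\ell$.

To see that this is possible, apply \emph{Lemma} \ref{lem:conc} with
$\tau=\varepsilon/4$ to the at most $16$ pairs from an orthonormal basis of each
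$\mathcal V_{jk}$. Since $\|B\|\le K^2$, these estimates imply (\ref{jl}). The
total probability of failure is at most
\[
96(\ell+1)N^2\exp(-c_0m\varepsilon^2/16).
\]
By (\ref{logN}),
\[
96(\ell+1)N^2\le N^{\ell+9}\le N^{5\cdot2^\ell}
\le\exp(80\gamma_\beta m/8^\ell).
\]
Also $8^\ell\varepsilon^2$ depends on $\beta$ only. The probability is therefore
below one if $\gamma_\beta$ is small enough in terms of $\beta$.

Since $\pi_i\ge2^{-\ell-2}$, we have
$\varepsilon K^2\le\pi_i2^{-\ell/2}/(16K^2\Lambda)$. For $X\in\{R,L\}$, the
number $\tr(X^\top P_iX)/m$ lies between $\pi_i/K^2$ and $\pi_iK^2$. Hence
(\ref{jl}) gives
\begin{equation}\label{iso}
\frac{\sqrt{\pi_i}}{2K}\|z\|\le\|P_iXz\|\le2K\sqrt{\pi_i}\,\|z\|,
\qquad z\in\mathcal V_{jk}.
\end{equation}

\emph{Step 3: the blocks.} Put $\tilde r_j=r_j-\eta a_j$. Then
$1/2\le\|\tilde r_j\|\le2$, and (\ref{lip}) holds for the $\tilde r_j$ with
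constant $\Lambda_0+1$. For $i<\ell$, define
\[
\xi_{ij}=\frac{P_iRa_j}{\|P_iRa_j\|},\qquad
\zeta_{ij}=\frac{P_iL\tilde r_j}{\|P_iRa_j\|}.
\]
We check the hypotheses of \emph{Lemma} \ref{lem:hull} on the range of $P_i$.
By (\ref{iso}), $\|\zeta_{ij}\|\ge1/(8K^2)\ge1/\Lambda$. With
$\lambda=1/\|P_iRa_j\|$ and $\mu=\pm1/\|P_iRa_k\|$, two further uses of
(\ref{iso}) give
\begin{align*}
\|\zeta_{ij}\pm\zeta_{ik}\|
&\le2K\sqrt{\pi_i}\,(\Lambda_0+1)\|\lambda a_j+\mu a_k\|\\
&\le\Lambda\|\xi_{ij}\pm\xi_{ik}\| .
\end{align*}
Finally, (\ref{trace}), (\ref{jl}) and (\ref{iso}) give
\begin{equation}\label{orth}
|\zeta_{ij}^\top\xi_{ij}|\le2\varepsilon K^2\cdot\frac{4K^2}{\pi_i}
\le\frac{2^{-\ell/2}}{2\Lambda}.
\end{equation}
Let $A_j$ be the block diagonal matrix that acts on the range of $P_i$,
$i<\ell$, as the matrix of \emph{Lemma} \ref{lem:hull} built from
$(\xi_{ij},\zeta_{ij})$, and on the range of $P_\ell$ as the identity.

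\emph{Step 4: the gains.} Define
\[
G_j=L^{-1}A_jR,\qquad g_j=(G_j+\eta I)/Z .
\]
Convex combinations of the $A_j$ are formed block by block. So the $G_j$ have
hull margin $1/(324K^2\Lambda^4)=2\eta$, and the $g_j$ have hull margin
$\eta/Z=2c_\beta$. Also $\|G_j\|\le3K^2\Lambda$. By (\ref{split}),
\[
\alpha G_j=R^\top\Big(\sum_{i=0}^\ell b^iP_iA_j\Big)R,
\]
whose symmetric part is positive semidefinite. This proves (\ref{good}).

It remains to estimate $A_jRa_j-L\tilde r_j$. Its component in block $i<\ell$ is
$-(\zeta_{ij}^\top\xi_{ij})P_iRa_j$. By (\ref{orth}), these components together
have norm at most $K2^{-\ell/2}/2$. Its component in block $\ell$ is
$P_\ell Ra_j-P_\ell L\tilde r_j$. By (\ref{iso}), this has norm at most
$6K\sqrt{\pi_\ell}\le6\sqrt2K2^{-\ell/2}$. Therefore
\begin{align*}
\|g_ja_j-r_j/Z\|&=\|L^{-1}(A_jRa_j-L\tilde r_j)\|/Z\\
&\le\frac{9K^22^{-\ell/2}}{Z}\le\frac{2^{-\ell/2}}8\le\frac1{4U},
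\end{align*}
which is (\ref{fit}).\QEDB

\subsection{The Lower Bound}
\begin{theorem}\label{th:amp}
Let $\beta\in[1/3,1/2)$, $\kappa\ge3$ and $1\le U\le\kappa^\beta$. Let $N$ be an
integer with $2\le N\le\exp(\gamma_\beta m/U^8)$. For every controller there are
a plant in $\cP_m(c_\beta,\kappa,0)$, a time $T\in[0,\infty]$, and a closed-loop
solution up to time $T$, such that
\begin{enumerate}
\item $\|e(t)\|\ge t^n/(2\,n!)$ for every finite $t\le T$;
\item if $T<\infty$, then $\|u(T)\|>U$ or $u$ makes $N$ moves on $[0,T]$.
\end{enumerate}
The plant has $f=0$, $\varsigma=1$ and constant $\alpha$. Its gain and
disturbance depend on time only, and the gain is piecewise constant.
\end{theorem}

\pf We first build a state record and then a plant that produces it. Fix a unit
vector $p$ and put $t_1=0$. Suppose that the record is defined on $[0,t_j]$. It
determines $u_j=u(t_j)$. If $\|u_j\|>U$ or $j=N+1$, stop and put $T=t_j$.

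Otherwise write $u_j=\|u_j\|a_j$ with $\|a_j\|=1$, and obtain $r_j$ from
\emph{Lemma} \ref{lem:resp}. Continue the record by integrating
\begin{equation}\label{record}
e^{(n)}=\tfrac12p+\|u_j\|\,r_j/Z,
\end{equation}
and let
\[
t_{j+1}=\inf\{t>t_j:\ \|u(t)-u_j\|>1/4\}.
\]
If $t_{j+1}=\infty$, stop and put $T=\infty$. If not, right-continuity gives
$t_{j+1}>t_j$ and $\|u(t_{j+1})-u_j\|\ge1/4$. Keep the record up to $t_{j+1}$
and repeat. By causality, later stages do not alter $u$ on $[0,t_{j+1}]$.

Statement 2) holds by construction. Since $p^\top r_j=0$, equation
(\ref{record}) gives $p^\top e(t)=t^n/(2\,n!)$, which proves statement 1).

If fewer than $N$ directions were used, complete the list arbitrarily and let
the rule answer them. Take $\alpha$ and $g_1,\ldots,g_N$ from \emph{Lemma}
\ref{lem:real}. Set $f=0$, and for $t\in[t_j,t_{j+1})$ set
\begin{equation}\label{plant}
\begin{aligned}
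g(t)&=g_j,\\
d(t)&=y^{*(n)}(t)+\tfrac12p+\|u_j\|\,r_j/Z-g_ju(t).
\end{aligned}
\end{equation}
Here $u(t)$ is the function of time already constructed. For $t\ge T$, set
$g=g_1$ and $d=y^{*(n)}$. The record and the input solve (\ref{os}) up to time
$T$. By (\ref{good}) and (\ref{fit}),
\begin{align*}
\|d-y^{*(n)}\|
&\le\tfrac12+\|u_j\|\,\|r_j/Z-g_ja_j\|+\|g_j\|\,\|u-u_j\|\\
&\le\tfrac12+\tfrac14+\tfrac18<1 .
\end{align*}
The other parts of \emph{Assumptions} \ref{as1} and \ref{as2}, with $g_0=g$, are
supplied by \emph{Lemma} \ref{lem:real}.\QEDB

\begin{remark}
The theorem does not rule out eventual convergence. It limits the transient.
Suppose that $\|u\|\le U$. With sampling period $h$ we have $T\ge Nh$, so the
error reaches $(Nh)^n/(2\,n!)$. If $u$ is Lipschitz with constant $S$, the same
holds with $h=1/(4S)$. For fixed $U$ and fixed $h$ or $S$, the worst-case
overshoot is thus exponential in $m$, although the plant has no drift.
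\end{remark}

\section{Relaxed Condition and Application to Sampled-Data Control}
\subsection{Lower Bound With Unlimited Amplitude}
By \emph{Theorem} \ref{th:up}, the condition of \cite{ZHS} can be relaxed to
$\delta=c/(2\sqrt\kappa)$ at a cost independent of $m$. If it is relaxed a
little further, large inputs no longer help.

\begin{theorem}\label{th:rel}
Let $\beta\in[1/3,1/2)$ and $\kappa^{-\beta}\le\delta\le c_\beta$. Let $N$ be an
integer with $2\le N\le\exp(\gamma_\beta\delta^8m)$. For every controller there
are a plant in $\cP_m(c_\beta,\kappa,\delta)$, a time $T\in(0,\infty]$, and a
closed-loop solution up to time $T$, such that
\begin{enumerate}
\item $\|e(t)\|\ge t^n/(2\,n!)$ for every finite $t\le T$;
\item if $T<\infty$, then $u$ makes $N$ moves on $[0,T]$.
\end{enumerate}
\end{theorem}

\pf Build the record as in the proof of \emph{Theorem} \ref{th:amp}, but never
stop on account of $\|u_j\|$. Since $\kappa\ge\kappa^\beta\ge1/c_\beta\ge4$,
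\emph{Lemma} \ref{lem:real} applies with $U=1/\delta$. Put
\[
\hat g_j=g_j+(r_j/Z-g_ja_j)a_j^\top .
\]
Then $\|\hat g_j-g_j\|\le\delta/4$ by (\ref{fit}). So the $\hat g_j$ have norm
at most one and hull margin $c_\beta$. \emph{Assumption} \ref{as2} holds for
them with $g_0=g_j$.

Use $\hat g_j$ in place of $g_j$ in (\ref{plant}) and after time $T$. Now
$\hat g_ju_j=\|u_j\|r_j/Z$ exactly, whatever the size of $u_j$. Hence
$\|d-y^{*(n)}\|\le\frac12+\|u-u_j\|\le\frac34$.\QEDB

\subsection{The Least Sampling Rate}
For $U\in(0,\infty]$, consider the controllers that hold $u$ constant on each
interval $[kh,(k+1)h)$ and ensure $\|u\|\le U$ and $\|e\|\le1$ along every
closed-loop solution of every plant in $\cP_m(c,\kappa,\delta)$. Let $\omega_m$
be the infimum of $1/h$ over these controllers.

\begin{corollary}\label{cor}
Fix $n,c,\kappa,\delta$ and $U$, and recall that $W=3^n$.
\begin{enumerate}
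\item If $U\ge4W\sqrt\kappa/c$ and $\delta\le c/(2\sqrt\kappa)$, then
$\omega_m\le(16W\kappa/c)^2$ for every $m$.
\item Let $\beta\in[1/3,1/2)$, $c\le c_\beta$ and
$\min\{U,\kappa^\beta\}\ge4W/c$. If $U\le\kappa^\beta$ or
$\delta\ge\kappa^{-\beta}$, then
\[
\omega_m=\exp(\Theta(m))\qquad\text{as }m\to\infty .
\]
\end{enumerate}
\end{corollary}

\pf Part 1) and the upper bound in part 2) follow from \emph{Theorem}
\ref{th:up} with constant periods. For the lower bound, let $m$ be large and put
$N=\lfloor\exp(\gamma_\beta m/\kappa^{8\beta})\rfloor$. If $U\le\kappa^\beta$,
apply \emph{Theorem} \ref{th:amp}. If $\delta\ge\kappa^{-\beta}$, apply
\emph{Theorem} \ref{th:rel} with distance $\kappa^{-\beta}\le c_\beta$. In both
cases the hard plant belongs to $\cP_m(c,\kappa,\delta)$, and $T\ge Nh$ because
$N$ moves take at least $N$ periods. The requirement $\|e\|\le1$ then forces
$(Nh)^n\le2\,n!$, so $1/h\ge N/(2n)$.\QEDB

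\begin{remark}
No exponent below $1/2$ works for all margins. Indeed, let $\beta'<1/2$ and let
$C(c,n)$ be arbitrary. Choose $\beta>\beta'$ in $[1/3,1/2)$, then $c=c_\beta$,
and then $\kappa$ large. \emph{Theorem} \ref{th:amp} shows that amplitude
$C(c,n)\kappa^{\beta'}$ requires an exponential rate. In the same way,
\emph{Theorem} \ref{th:rel} shows that distance $\kappa^{-\beta'}/C(c,n)$
requires one. For $\kappa=1$ and $\delta=0$, by contrast, amplitude $4W/c$
already gives a dimension-free rate. The exponential regime is thus absent under
the classical condition and appears with the auxiliary matrix.
\end{remark}

\begin{remark}
The lower bounds are scaling laws. The proof gives $c_\beta$ of order
$(1-2\beta)^{14}$ and below $10^{-49}$, and $\gamma_\beta$ is also very small,
so they impose no numerical limit on a plant with few channels. The exact
exponent of $\kappa$ for one fixed margin is not determined here. The hard gain
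switches once for each move in the construction, and the hard plant is chosen
for the given controller. Nothing is claimed for slowly varying gains, for
controllers that are told $\alpha$, or for randomized controllers facing a plant
fixed in advance.
\end{remark}

\section{Conclusion}
An unknown auxiliary matrix enlarges the class of MIMO systems that one
controller can handle, but its condition number sets the cost. Inputs of order
$\sqrt\kappa/c$ allow tracking at a dimension-free rate and tolerate gain
perturbations of order $c/\sqrt\kappa$. For small margins and arbitrarily
switching gains, no deterministic controller can improve either power of
$\kappa$ without a worst-case number of input changes that is exponential in the
number of channels. Whether knowledge of $\alpha$ alone removes this obstruction
is left open.

\end{document}
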